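\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite,enumerate}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{Remark}{\bf Remark}
\newenvironment{proof}{{\bf Proof:}}{\hfill $\blacksquare$\par}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Combined incentives for cooperation on unknown networks: a large-degree minimax protocol and arbitrary responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a large well-mixed population, reward and punishment act only through their sum, and any sum above the cost $c$ of cooperating establishes cooperation. We ask what an institution can guarantee when it does not know the network. We study the stochastic prisoner's dilemma with benefit $b$, accumulated payoffs, Fermi imitation of any fixed positive strength, and independent initial strategies. First, in the limit of large minimum degree and with a deadline that grows with the degree, we determine the least worst-case cost of reaching a target level of cooperation. It is approached by paying just above $(c-bx)_+$ and fining just above $bx$ at cooperation level $x$. Second, we show that the lasting effect of incentives can be arbitrary. Take any compact set of reward--fine pairs with fine below $b$ and sum strictly between $c$ and $b+c$, and any continuous function from this set to $[0,1]$. We construct undirected, unweighted networks on which, with high probability, the cooperation level stays close to this function of the incentive after a transient and for a stretched-exponential time. On some networks cooperation, although strictly dominant, nearly dies out under every feedback law with values in the set. The bound $b+c$ is sharp: a constant incentive with sum at least $b+c$ never lets the expected cooperation level fall below its initial value, on any network.
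\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ooperation} among self-interested agents often depends on an institution that rewards those who help and fines those who do not. Such an institution usually knows what helping costs and what it yields. It seldom knows who interacts with whom. An incentive rule is therefore most useful if it remains valid when the network changes.

Evolutionary game theory has produced several candidate rules. Chen \emph{et al.} showed the advantage of rewarding first and punishing later~\cite{Chen2015}. Duong and Han analyzed the cost of incentives in finite well-mixed populations~\cite{Duong2021}, and Wang \emph{et al.} treated reward and punishment as optimal control problems~\cite{Wang2019,Wang2023}. Our starting point is the work of Wang, Cao, and Chen~\cite{WCC}, who split an incentive $u$ into a reward $pu$ and a fine $(1-p)u$. They studied complete graphs, and regular networks under weak selection and the pair approximation. In both cases cooperation prevails when $u$ exceeds the cost $c$, the optimal protocol is $u=2c$, and neither $p$ nor the benefit $b$ affects the dynamics. Their simulations on three families of irregular networks suggest that these conclusions extend widely. Later work has added errors in payoff observation~\cite{Wang2026} and has derived node-wise feedback laws for a deterministic model on a known network~\cite{Aurachman2026}.

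Other findings call for caution. Unequal degrees change the fate of cooperation~\cite{Santos2005}, and they make imitation sensitive to a common shift of the payoff matrix~\cite{Masuda2007}. Cimpeanu \emph{et al.} observed in simulations that rewards can harm cooperation on scale-free networks~\cite{Cimpeanu2023}. Svoboda and Chatterjee proved that specially designed networks amplify cooperation under strong selection~\cite{Svoboda2024}. Two questions remain. Which protocol is cheapest if it must work on an unknown network? And which laws relating incentives to cooperation hold on all networks?

We address both questions for the stochastic process itself, at any fixed selection strength and without moment closure. Payoffs are accumulated over neighbors as in~\cite{WCC}, and initial strategies are independent. We obtain three results.
\begin{itemize}
\item For networks of large minimum degree, we find the asymptotic minimax cost of reaching a target level before a growing deadline, and an explicit open-loop protocol that approaches it (Theorem~\ref{thm1}).
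\item On any compact set of incentives with $c<u<b+c$ and fine below $b$, every continuous $[0,1]$-valued function is approximately the metastable cooperation level of some network (Theorem~\ref{thm2}). There are also networks on which no feedback law with values in that set prevents the collapse of cooperation. A variant for sufficiently cooperative initial states covers $u\le c$.
\item The bound $b+c$ is sharp. No constant incentive with $u\ge b+c$ lowers the expected cooperation level. A constant reward above $c$ together with a constant fine above $b$ gives fixation of cooperation with high probability on every large connected network (Theorem~\ref{thm3}).
\end{itemize}

Theorem~\ref{thm2} is the main result. In spirit it resembles the Sonnenschein--Mantel--Debreu theorem on aggregate demand~\cite{Debreu1974}. Its proof builds logic gates out of agents, an idea used for complexity bounds in~\cite{Ibsen2015,Chatterjee2022}. The main difficulty here is that the initial state cannot be chosen. The network must produce a reliable source of defection from random data, even when defection is strictly dominated.

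Section II defines the model. Section III treats the minimax problem, Section IV compares incentives by their lasting effect, and Section V discusses the scope of the results. The longer proofs are in the Appendix.

\section{Problem formulation}

\subsection{The game and the combined incentive}

A \emph{network} is a finite, connected, simple, undirected graph with $n\ge2$ agents. Agent $i$ has degree $k_i$ and strategy $s_i\in\{0,1\}$, where $1$ is cooperation and $0$ is defection. In each interaction a cooperator pays $c$ to give its partner $b$, with $b>c>0$. The institution adds a reward $r=pu\ge0$ to each interaction payoff of a cooperator and subtracts a fine $f=(1-p)u\ge0$ from each interaction payoff of a defector. We write $\theta=(r,f)$, so that $u=r+f$.

If a fraction $y_i$ of the neighbors of $i$ cooperate, its accumulated payoff is $\Pi_i=k_i\,g_{s_i}(y_i)$, where
\begin{equation}\label{eq:g}
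g_1(y)=by+r-c,\qquad g_0(y)=by-f.
\end{equation}
Cooperation is strictly dominant exactly when $u>c$.

\subsection{Evolutionary dynamics}

Each agent revises at the times of an independent Poisson process of rate one. A revising agent $i$ selects a uniformly random neighbor $j$ and copies it with probability $W(\Pi_j-\Pi_i)$, where
\begin{equation}
W(z)=\frac{1}{1+e^{-\omega z}}
\end{equation}
is the Fermi function~\cite{Szabo1998}. The cooperation level is $x(t)=n^{-1}\sum_i s_i(t)$.

\begin{assumption}
The parameters $b$, $c$, $\omega>0$ and $x_0\in(0,1)$ are fixed. At time $0$ the agents cooperate independently, each with probability $x_0$.
\end{assumption}

A \emph{protocol} is any predictable process $\theta(t)\in[0,\infty)^2$. It may depend on the network and on the entire history of all agents.

\subsection{Optimal control problem}

Fix $\delta\in(0,1-x_0)$, and let $t_f$ be the first time at which $x(t)\ge1-\delta$. Let $\bar x=\sum_ik_is_i/\sum_ik_i$. The spending per interaction and the cumulative cost are
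\begin{equation}
S=r\bar x+f(1-\bar x),\qquad J=\frac12\int_0^{t_f}S(t)^2\,\mathrm{d}t.
\end{equation}
On a regular network of degree $k$, this is the index of~\cite{WCC} divided by $(nk)^2$. The normalization makes networks of different sizes comparable.

\section{Minimax combined incentive protocol}

Define
\begin{equation}\label{eq:star}
r^*(x)=(c-bx)_+,\qquad f^*(x)=bx,
\end{equation}
and $S^*(x)=xr^*(x)+(1-x)f^*(x)$. Put
\begin{equation}
J^*=\int_{x_0}^{1-\delta}\frac{S^*(x)^2}{2x(1-x)}\,\mathrm{d}x.
\end{equation}
Let $z(t)=x_0/[x_0+(1-x_0)e^{-t}]$, and define $t^*$ by $z(t^*)=1-\delta$.

\begin{theorem}\label{thm1}
Let $\varepsilon>0$.
\begin{enumerate}[(1)]
\item For every sufficiently small $\eta>0$, the open-loop protocol
\begin{equation}\label{eq:protocol}
r(t)=r^*(z(t))+\eta,\quad f(t)=f^*(z(t))+\eta
\end{equation}
satisfies
\[
\PP(t_f\le t^*+\varepsilon,\ J\le J^*+\varepsilon)\ge1-O(d^{-1/2}),
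\]
uniformly over all networks of minimum degree at least $d$.
\item On the complete bipartite graph with parts of sizes $d$ and $d^2$,
\[
\PP(t_f\le d^{1/4},\ J\le J^*-\varepsilon)\to0\quad(d\to\infty),
\]
uniformly over all protocols.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The protocol refunds the net loss of a typical cooperator and confiscates the gain of a typical defector. Cooperators then earn positive payoffs and defectors negative ones. No difference in degree can reverse this comparison, which is why the network drops out. By part (2), knowing the network and observing every agent does not lower the worst-case cost.

\begin{Remark}
In the variables of~\cite{WCC}, \eqref{eq:star} reads $u=\max\{c,bx\}$ and $p=(1-bx/c)_+$. Reward thus fades continuously into punishment, and the two are used together exactly while $x<c/b$. If $x_0\ge c/b$, then $J^*=\frac{b^2}{2}\int_{x_0}^{1-\delta}x(1-x)\,\mathrm{d}x\le b^2/12$.
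\end{Remark}

\section{Comparison of combined incentives by their lasting effect}

Reaching a target does not mean keeping it. We now consider long times, treating the cases $u<b+c$ and $u\ge b+c$ in turn.

\subsection{$u<b+c$}

Let $\mathcal K$ be a nonempty compact subset of
\begin{equation}
\{(r,f):\ r\ge0,\ 0\le f<b,\ r+f<b+c\}.
\end{equation}
We say that $\mathcal K$ is of
\begin{itemize}
\item \emph{type A} if $r+f>c$ on $\mathcal K$;
\item \emph{type B} if $bx_0>\max\{f,c-r\}$ on $\mathcal K$.
\end{itemize}
Type A places no condition on $x_0$. Every $\mathcal K$ is of type B when $x_0$ is close enough to $1$.

\begin{theorem}\label{thm2}
Let $\mathcal K$ be of type A or B, let $\varphi:\mathcal K\to[0,1]$ be continuous, and let $\varepsilon>0$ and $d\ge1$. There exist $\alpha>0$ and arbitrarily large networks of minimum degree at least $d$ with the following property. Under every protocol with values in $\mathcal K$, with probability at least $1-\exp(-n^\alpha)$,
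\begin{equation}\label{eq:main}
|x(t)-\varphi(\theta(t))|\le\varepsilon
\end{equation}
holds simultaneously at all times $t\in[n^\varepsilon,\exp(n^\alpha)]$ for which $\theta$ is constant on $[t-n^\varepsilon,t]$.

If $\mathcal K$ is of type A and $\varphi\equiv0$, the requirement that $\theta$ be constant can be dropped.
\end{theorem}
\begin{proof}
See Appendices B--E.
\end{proof}

A single network serves all incentives in $\mathcal K$, and its response does not depend on what the institution did earlier. Some upper limit on $t$ is unavoidable, because a finite population eventually becomes unanimous. In the next statement, cooperation \emph{prevails} if $x(t)\ge1-\varepsilon$ and \emph{collapses} if $x(t)\le\varepsilon$, throughout the time window and with the probability given in Theorem~\ref{thm2}.

\begin{corollary}\label{cor1}
Let $\varepsilon>0$. Each of the following occurs on some arbitrarily large networks.
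\begin{enumerate}[(1)]
\item Given $p\in[0,1]$ with $2(1-p)c<b$, cooperation collapses under $u=2c$.
\item Given $x_0>c/b$ and $r_0\in(0,2c)$, cooperation prevails without incentives and collapses under every constant pure reward $r\in[r_0,2c]$.
\item Given $\mathcal K$ of type A or B, a point $\theta_0\in\mathcal K$ and a neighborhood $U$ of it, cooperation prevails under $\theta_0$ and collapses under every constant incentive in $\mathcal K\setminus U$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (1), the set $\{(2pc,2(1-p)c)\}$ is of type A because $c<2c<b+c$, and we take $\varphi=0$. For (3), take a continuous $\varphi$ that equals $1$ at $\theta_0$ and vanishes outside $U$. Part (2) is a case of (3), since $[0,2c]\times\{0\}$ is of type B.
\end{proof}

\begin{Remark}
For small $\eta$, the values of \eqref{eq:protocol} up to time $t^*+\varepsilon$ form a set of type A. Theorems~\ref{thm1} and~\ref{thm2} therefore apply to the same networks. On these networks the target is reached in bounded time with high probability, yet no continuation within that set can maintain it.
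\end{Remark}

The collapse comes from a feedback loop around one influential agent $v$. While $v$ cooperates, its imitators enrich two other agents. When these two defect, one can turn the neighborhood of $v$ against it, and the other can then convert $v$. Once $v$ defects, its imitators stop enriching the two agents, its neighborhood returns to cooperation, and $v$ earns more than all its neighbors. The loop needs a defector among cooperators to earn more than a cooperator of equal degree among defectors. This is the inequality $g_0(1)>g_1(0)$, that is, $u<b+c$.

\subsection{$u\ge b+c$}

When this inequality fails, no other construction can replace the loop.

\begin{theorem}\label{thm3}
Consider any network and a constant incentive.
\begin{enumerate}[(1)]
\item If $u\ge b+c$, then $\PP(s_i(t)=1)\ge x_0$ for all $i$ and $t$.
\item If $r>c$ and $f>b$, then cooperation fixates with probability at least $1-(1-x_0+x_0e^{-\lambda})^n$, where $\lambda=\omega\min\{r-c,f-b\}$.
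\end{enumerate}
\end{theorem}
\begin{proof}
(1) Put $\pi_i=k_i(b-f)$. Agent $i$ earns at most $\pi_i$ as a defector and at least $k_i(r-c)\ge\pi_i$ as a cooperator. Let $\xi$ be the process in which $i$ copies $j$ with probability $W(\pi_j-\pi_i)$. Run it with the same initial state, revision times, selected neighbors and uniform acceptance variables as $s$.

Suppose that $s\ge\xi$ just before $i$ selects $j$, and that $\xi_i=1$ afterwards. If $\xi$ accepted the copy, then $s_j=1$. In that case either $s_i=1$ already, or $\Pi_j-\Pi_i\ge\pi_j-\pi_i$ and $s$ accepts too. If $\xi$ rejected the copy, then $s_i=1$. In that case either $s_j=1$, or $\Pi_j-\Pi_i\le\pi_j-\pi_i$ and $s$ rejects too. Hence $s\ge\xi$ at all times. Finally, $\xi_i(t)$ is the initial strategy of an agent chosen independently of the initial state, so $\EE\xi_i(t)=x_0$.

(2) Let $V=\exp(-\lambda\sum_ik_is_i)$. On an edge with $s_i=1$ and $s_j=0$, the difference $\Delta=\Pi_i-\Pi_j$ satisfies $\omega\Delta\ge\lambda(k_i+k_j)$. The contribution of this edge to the drift of $V$ is
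\[
VW(-\Delta)\Big[\frac{e^{\lambda k_i}-1}{k_i}-e^{\omega\Delta}\frac{1-e^{-\lambda k_j}}{k_j}\Big].
\]
The first term in brackets is at most $\lambda e^{\lambda k_i}$, and the subtracted term is at least $\lambda e^{\lambda k_i}$. Thus $V$ is a supermartingale. The process is absorbed almost surely, and $V=1$ at full defection. The probability of that outcome is therefore at most $\EE V(0)\le(1-x_0+x_0e^{-\lambda})^n$.
\end{proof}

\section{Discussion and Conclusion}

On an unknown network, reaching cooperation and keeping it are different problems. When all degrees are large, the first has the explicit minimax solution \eqref{eq:star}. For the second, making cooperation dominant is not enough. In the range covered by Theorem~\ref{thm2}, there is no threshold, monotonicity property, or ranking of reward against punishment for the metastable cooperation level that holds on all networks. Guarantees return at $u=b+c$. A total just above this value, with rewarding preference $p=c/(b+c)$, secures fixation with high probability on every large network.

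These results do not contradict the theorems of~\cite{WCC}, which concern complete and regular networks. They show that an extension at fixed selection strength needs structural assumptions. Our networks are very large and built for the purpose, and we make no claim that typical networks behave like them. Theorem~\ref{thm2} describes a metastable state rather than fixation probabilities. It leaves open the case $f\ge b$ with $u<b+c$, and the case $u\le c$ with $bx_0\le c-r$. The minimax cost for networks of small minimum degree is also left open.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Theorem~\ref{thm1}}

\emph{Part (1).} Choose $T\in(t^*,t^*+\varepsilon]$ close enough to $t^*$ that, for all small $\eta$,
\begin{equation}\label{eq:T}
\frac12\int_0^T[S^*(z(t))+\eta]^2\,\mathrm{d}t\le J^*+\frac\varepsilon2.
\end{equation}
This is possible because $\dot z=z(1-z)$. All estimates below are uniform in $t\le T$ and in the network.

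Let $\xi$ have the same initial state, revision times and selected neighbors as $s$, with the update $\xi_i\leftarrow\max\{\xi_i,\xi_j\}$. Trace the revisions backwards from time $t$. Then $\xi_i(t)=0$ exactly when all agents of a random set $A$ defect initially. This set starts from $\{i\}$, and each member adds a uniformly random neighbor at rate one. An existing member is selected at total rate at most $|A|^2/d$. Hence, with probability $1-O(1/d)$, $|A|$ coincides with a rate-one Yule process $Y_t$. For two distinct starting agents, it likewise coincides with the sum of two independent Yule processes.

The variable $Y_t$ is geometric with parameter $e^{-t}$, so $\EE(1-x_0)^{Y_t}=1-z(t)$. It follows that $\EE\xi_i(t)=z(t)+O(1/d)$ and that distinct agents have covariance $O(1/d)$. Therefore
\begin{equation}\label{eq:lln}
\EE\Big|\sum_iw_i\xi_i(t)-z(t)\Big|=O(d^{-1/2})
\end{equation}
for every probability vector $w$ with entries at most $1/d$. The weights defining $y_i$, $x$ and $\bar x$ all have this property, the last because $\sum_jk_j\ge dk_i$ for each $i$.

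Let $E(t)=\max_i\PP(s_i(t)\ne\xi_i(t))$. Call $i$ typical if $|y_i-z(t)|\le\eta/(2b)$. By \eqref{eq:lln} and Markov's inequality, an agent is atypical with probability $O(E(t)+d^{-1/2})$. A typical cooperator earns at least $\eta d/2$, and a typical defector earns at most $-\eta d/2$. Suppose that $i$ selects $j$, and that both are typical and agree with $\xi$. Then the two updates agree except with probability at most $e^{-\omega\eta d}$. Consequently,
\[
E(t)\le O(1)\int_0^t\big(E(t')+d^{-1/2}\big)\,\mathrm{d}t',
\]
and Gronwall's inequality gives $E(t)=O(d^{-1/2})$.

Thus $\EE|x(t)-z(t)|$ and $\EE|S(t)-S^*(z(t))-\eta|$ are $O(d^{-1/2})$. Since $z(T)>1-\delta$ and $S$ is bounded, the claim follows from \eqref{eq:T} and Markov's inequality.

\emph{Part (2).} Let $h$ and $q$ be the fractions of cooperators among the agents of degree $d^2$ and of degree $d$, respectively. Then $\bar x=(h+q)/2$. Put
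\begin{align*}
W_1&=W\big(d^2g_1(q)-d\,g_0(h)\big),\\
W_2&=W\big(d\,g_1(h)-d^2g_0(q)\big).
\end{align*}
The drifts of $h$ and $q$ are, respectively,
\begin{align*}
&q(1-h)W_2-h(1-q)(1-W_1),\\
&h(1-q)W_1-q(1-h)(1-W_2).
\end{align*}
So $h-q$ has drift $-(h-q)$ under every protocol. The martingale parts have predictable quadratic variation $O(t/d)$. Variation of constants and Doob's inequality give
\begin{equation}\label{eq:diag}
\EE\sup_{t\le d^{1/4}}|h-q|=O(d^{-3/8}).
\end{equation}
The drift of $\bar x$ equals $\bar x(1-\bar x)(W_1+W_2-1)+O(|h-q|)$, which is at most
\begin{equation}\label{eq:drift}
\bar x(1-\bar x)\min\{W_1,W_2\}+O(|h-q|).
\end{equation}

Choose $\eta>0$ and a smooth function $\Phi$ whose derivative has compact support in $(x_0,1-\delta)$, such that $\Phi(1)-\Phi(0)\ge J^*-\varepsilon/2$ and
\[
0\le\Phi'(x)\le\frac{(S^*(x)-\eta)_+^2}{2x(1-x)}.
\]
We claim that, whenever $|h-q|\le\eta/b$ and $d$ is large,
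\begin{equation}\label{eq:verify}
\Phi'(\bar x)\,\bar x(1-\bar x)\min\{W_1,W_2\}\le\tfrac12S^2+e^{-d}.
\end{equation}
This is immediate unless $\bar x\in(x_0,1-\delta)$ and $S<S^*(\bar x)-\eta$. In that case $r$ and $f$ are bounded by a constant, and either $r<r^*(\bar x)-\eta$ or $f<f^*(\bar x)-\eta$. Since $r\ge0$, the first alternative means $r<c-b\bar x-\eta$, which gives $g_1(q)\le-\eta/2$. The second gives $g_0(q)\ge\eta/2$. So $W_1$ or $W_2$ is at most $\exp(-\omega\eta d^2/2+O(d))$, and \eqref{eq:verify} follows.

Apply Dynkin's formula to $\Phi(\bar x)$. The second-order terms and the predictable quadratic variation are $O(t/d)$. By \eqref{eq:diag}--\eqref{eq:verify},
\[
\Phi(\bar x(t))-\Phi(\bar x(0))\le\frac12\int_0^tS(t')^2\,\mathrm{d}t'+o(1)
\]
for all $t\le d^{1/4}$, with probability $1-o(1)$ uniformly over protocols. With the same probability, $\Phi(\bar x(0))=\Phi(0)$ and $|\bar x-x|=o(1)$ throughout this period. So $t_f\le d^{1/4}$ forces $\Phi(\bar x(t_f))=\Phi(1)$, and hence $J\ge J^*-\varepsilon/2-o(1)$. \hfill$\blacksquare$

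\subsection{Tools for the proof of Theorem~\ref{thm2}}

Fix $\mathcal K$ and one of its types. Put $\bar y=1$ for type A and $\bar y=x_0$ for type B. Then $g_0(\bar y)$ and $g_1(\bar y)$ are positive on $\mathcal K$. Since $g_1(1)>0$ and $g_0(1)>\max\{0,g_1(0)\}$, we can fix an integer $m\ge\max\{d,4\}$ such that, on $\mathcal K$,
\begin{equation}\label{eq:m}
\begin{aligned}
g_1(1-3/m)&>0,\\
g_0(1-3/m)&>\max\{0,g_1(3/m)\}.
\end{aligned}
\end{equation}
By compactness, these inequalities hold with uniform margins.

Our networks depend on a parameter $N\to\infty$ and have size polynomial in $N$. We consider times up to $T_N=\exp(N^{1/4})$. All estimates are uniform over protocols with values in $\mathcal K$. In particular, $|\Pi_i|=O(k_i)$. An event is \emph{negligible} if its probability is at most $T_N^{O(1)}\exp(-\Omega(N^{1/2}))$. We discard $T_N^{O(1)}$ such events, with uniform constants, so their union is negligible too.

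Agent $i$ \emph{follows} a neighbor $j$ if $\Pi_j\ge\Pi_i+N$, and \emph{ignores} it if $\Pi_j\le\Pi_i-N$. Union bounds show that, outside a negligible event:
\begin{enumerate}[(F1)]
\item an agent copies every selected neighbor that it follows, and none that it ignores;
\item each agent $i$ selects each of its neighbors in every time interval of length $Nk_i$.
\end{enumerate}

For $\mathcal K'\subseteq\mathcal K$, a property holds \emph{eventually on $\mathcal K'$} if there is a constant $\gamma$ with the following property: outside a negligible event, it holds at every $t\in[N^\gamma,T_N]$ for which $\theta$ is constant on $[t-N^\gamma,t]$ with a value in $\mathcal K'$.

\begin{lemma}\label{lem:track}
Fix a set $\mathcal S$ of at least $N$ agents, a strategy $\sigma$, and numbers $\lambda\in(0,1]$ and $\mu\in[0,1]$. Let $w(t)$ be the fraction of $\mathcal S$ not playing $\sigma$, and let $q=\mu/(\lambda+\mu)$. Outside a negligible event, the following holds for all $t'\le t\le T_N$. If, throughout $[t',t)$, each member not playing $\sigma$ switches at rate at least $\lambda$ and each member playing $\sigma$ switches at rate at most $\mu$, then
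\[
w(t)\le q+(w(t')-q)e^{-(\lambda+\mu)(t-t')}+|\mathcal S|^{-1/4}.
\]
\end{lemma}
\begin{proof}
First take $t'$ and $t$ on a grid of mesh $|\mathcal S|^{-1/2}$, and condition on the history up to $t'$. Until the rate bounds fail, the indicators of not playing $\sigma$ can be coupled below independent two-state chains with upward rate $\mu$ and downward rate $\lambda$. By Hoeffding's inequality, the asserted bound holds with error term $|\mathcal S|^{-1/4}/2$, except with probability $\exp(-|\mathcal S|^{1/2}/2)$. Take a union bound over pairs of grid points.

Outside another negligible event, $\mathcal S$ makes at most $3|\mathcal S|^{1/2}$ revisions in each grid interval. Rounding $t'$ up and $t$ down then changes both sides by $O(|\mathcal S|^{-1/2})$. The same estimate covers intervals that contain no grid point.
\end{proof}

We next provide agents with dependable payoffs. For type A, a \emph{block} is a complete graph on $N^3$ agents, all called \emph{ports}. For type B, a block is a complete bipartite graph with parts of sizes $N^3$ and $N^4$, and its ports are the agents of the larger part.

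To \emph{pad} a set of at most $N^2$ agents \emph{to degree} $k\ge N^5$, we create new blocks with $k+O(N^4)$ ports in total and join every agent of the set to all these ports. This adds $O(k)$ agents. Larger sets are padded in parts. Blocks receive no further edges, so ports have payoff $O(N^3)$. A padded agent will always have only $o(k)$ other neighbors.

\begin{lemma}\label{lem:pad}
There are constants $t_0,a_1,a_2>0$ such that, outside a negligible event, every agent $i$ padded to degree $k$ has payoff in $[a_1k,a_2k]$ from time $t_0$ on, and payoff $k(g_{s_i}(\bar y)+o(1))$ from time $N$ on.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, we may assume that each block, and each part of a bipartite block, starts with a fraction $x_0+o(1)$ of cooperators.

In a block of type A, all agents have the same degree $k'$ and the same outside neighbors. A cooperator therefore earns $k'(u-c)-b\ge N$ more than a defector. As long as a fraction at least $x_0/2$ cooperates, Lemma~\ref{lem:track} applies with $\sigma=1$, $\lambda=x_0/3$ and $\mu=2/N$. It bounds the fraction of defectors by $(1-x_0)e^{-x_0t/3}+o(1)$. In particular, the proviso never fails.

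In a block of type B, as long as the fraction of cooperating ports is close to $x_0$, the agents of the smaller part have positive payoffs of order $N^4$. They ignore the ports, and the ports follow them. Each port then switches to $1$ at rate $x_0+o(1)$ and to $0$ at rate $1-x_0+o(1)$. Lemma~\ref{lem:track}, applied to both strategies, keeps the fraction at $x_0+o(1)$. Again the proviso never fails.

Both claims now follow from \eqref{eq:g} and the positivity of $g_0(\bar y)$ and $g_1(\bar y)$.
\end{proof}

A set of \emph{seeds} consists of $N$ agents padded to a degree of larger order than that of any of their neighbors. Seeds never switch after time $t_0$. Each seed independently starts with a given strategy and makes no revision before $t_0$ with probability at least $\min\{x_0,1-x_0\}e^{-t_0}$. So, outside a negligible event, every set of seeds contains a permanent cooperator and a permanent defector.

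\begin{definition}\label{def}
A function $\chi:\mathcal K'\to\{0,1\}$ is \emph{realizable} if, for every $\eta>0$ and all polynomially bounded integers $H\ge M\ge N$, there is a connected graph of polynomial size, called a \emph{module}, with $M$ distinguished \emph{outputs} and the following property. Let the module be part of any network of polynomial size in which only the outputs have outside neighbors, at most $H$ each and all of degree at most $H$. Then, eventually on $\mathcal K'$, every output has payoff at least $NH$, and all but a fraction $\eta$ of the outputs play $\chi(\theta)$. The exponent $\gamma$ must not depend on the rest of the network.
\end{definition}

We call $\eta$ the accuracy and $H$ the tolerance. Note that the outside neighbors eventually follow the outputs.

\subsection{Sources of cooperation and defection}

Seeds contain both strategies, but the designer does not know which seed plays which. We extract each strategy by means of a \emph{trap}, a situation that persists once it has been entered. To enter a trap we prescribe a bounded number of moves of the following two kinds.
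\begin{enumerate}[(M1)]
\item Within one time unit, and before any other revision in the module, a specified agent $i$ copies a specified neighbor $j$ with $\Pi_j\ge\Pi_i-O(1)$.
\item A bounded set of agents is \emph{held}, that is, makes no revision, for a time $O(\log N)$.
\end{enumerate}
Given the past, each move has probability $N^{-O(1)}$, with an exponent that depends only on the module and its tolerance.

Suppose that, from any state, an attempt of polynomial duration enters the trap with conditional probability at least $N^{-\gamma'}$, unless a discarded event occurs or an assumed constancy of $\theta$ ends. Then $N^{\gamma'+1}$ successive attempts all fail, without either exception occurring, with probability at most $e^{-N}$. A union bound over integer starting times shows that the trap has eventually been entered.

\begin{lemma}\label{lem:one}
The constant $1$ is realizable on $\mathcal K$. Moreover, eventually all outputs cooperate, and they continue to do so up to time $T_N$ whatever the protocol does afterwards. For type A, no constancy of $\theta$ is needed.
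\end{lemma}
\begin{proof}
Put $k=N^{10}H$. The module consists of:
\begin{itemize}
\item a clique $Z$ of $m$ agents;
\item an agent $h$, padded to degree $Nk$ and joined to a set of seeds padded to degree $N^2k$;
\item $k$ \emph{connectors}, each joined to $h$ and to all of $Z$;
\item an agent $o$, padded to degree $k/N$ and joined to all of $Z$;
\item $M$ outputs, each padded to degree $k/N^2$ and joined to $o$.
\end{itemize}

\emph{The trap.} Suppose that at some time after $t_0$ all of $Z$ and all connectors cooperate. As long as $Z$ cooperates and at most a fraction $2/m$ of the connectors defect, \eqref{eq:m} gives the members of $Z$ positive payoffs of order $k$. They then ignore all neighbors outside $Z$. A connector switches to $1$ at rate at least $m/(m+1)-o(1)$ and to $0$ at rate at most $1/(m+1)$. By Lemma~\ref{lem:track}, the fraction of defecting connectors stays below $1/(m+1)+o(1)$. So the situation persists.

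The agent $o$ then follows $Z$ and ignores its other neighbors. Each output follows $o$ and ignores its other neighbors. By (F1) and (F2), all outputs become permanent cooperators within time $O(k)$. Their payoffs exceed $NH$ by Lemma~\ref{lem:pad}.

\emph{Entering the trap.} Within $Z$, a cooperator earns $k_Z(u-c)-b$ more than a defector, where $k_Z$ is the common degree. The sign of this number does not change if $\theta$ is constant or $\mathcal K$ is of type A. Hence at most $m$ moves (M1) make $Z$ unanimous.

Suppose that $Z$ now defects. Let $h$ copy a defecting seed, and hold $Z$ and $h$ for time $2(m+1)\log k$. With probability at least $1-1/k$, every connector selects $h$ during this time, so that all connectors defect at its end. Next let $h$ copy a cooperating seed, and let one connector copy $h$. A defecting member of $Z$ now has at most $m+1$ cooperating neighbors, so its payoff is at most $b(m+1)$. The cooperating connector earns at least $-c(m+1)$. Thus all members of $Z$ can copy it in turn by moves (M1).

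In either case $Z$ now cooperates. Let $h$ copy a cooperating seed, and hold $Z$ and $h$ as before. With probability at least $1-1/k$, all connectors then cooperate.
\end{proof}

The next lemma is the only place where the bound $u<b+c$ is used.

\begin{lemma}\label{lem:zero}
The constant $0$ is realizable on $\mathcal K$. For type A, no constancy of $\theta$ is needed.
\end{lemma}
\begin{proof}
Put $k=N^{10}H$. Take a module from Lemma~\ref{lem:one} with tolerance $N^2k$, and let $o$ be one of its outputs. We work at times when $o$ is already a permanent cooperator. Add the following agents:
\begin{itemize}
\item agents $v$, $e_1$ and $e_2$, with an edge between $v$ and $e_1$;
\item a set of seeds padded to degree $N^3k$, all joined to $e_1$ and $e_2$;
\item $m$ \emph{leaders}, each padded to degree $Nk$ and joined to $o$ and $e_2$;
\item $k$ \emph{connectors}, each joined to $v$ and to all leaders;
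\item \emph{imitators}, each padded to degree $k/N^2$ and joined to $v$; these are the $M$ outputs together with $N^5$ groups of $N^2$ agents;
\item $k$ \emph{feeders} joined to $e_1$ and $N^2k$ further feeders joined to $e_2$; each feeder is also joined to one entire group of imitators, and the feeders are spread evenly over the groups.
\end{itemize}
An imitator has $O(k/N^3)$ feeder neighbors, as padding requires. The agents $v$ and $e_1$ have degree $k(1+o(1))$, and $e_2$ has degree $N^2k(1+o(1))$.

Imitators ignore all neighbors except possibly $v$. Leaders follow $o$ and ignore all other neighbors except possibly $e_2$. Connectors follow the leaders, and feeders follow the imitators. Since $k^{-1/4}=o(N^{-2})$, Lemma~\ref{lem:track} gives a constant $t_1$ for which the following statements hold.
\begin{enumerate}[(a)]
\item If all leaders have played $\sigma$ for the last $t_1$ time units, then all but a fraction $2/m$ of the connectors play $\sigma$.
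\item If all imitators have played $\sigma$ for the last $N$ time units, then all but a fraction $2N^{-2}$ of the feeders of each $e_j$ play $\sigma$.
\end{enumerate}

\emph{The trap.} Suppose that for the last $N$ time units $v$ and all imitators have defected and all leaders have cooperated. We show that none of these agents can be the first to switch. By (a) and (b),
\begin{align*}
\Pi_v&\ge k\big(g_0(1-2/m)-o(1)\big),\\
\Pi_{e_1}&\le k\big(\max\{0,g_1(0)\}+o(1)\big).
\end{align*}
By \eqref{eq:m}, $v$ ignores $e_1$. It also ignores the connectors and the imitators, so it does not switch. An imitator can copy only $v$. A leader can switch only by copying a defecting $e_2$. But by (b), $e_2$ has at most $2k+N+m$ cooperating neighbors. As a defector it therefore earns at most $O(k)$, and the leaders ignore it. So the trap persists. In it all outputs defect and have payoff at least $NH$.

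\emph{Entering the trap.} Define a \emph{reset} as follows. First each leader copies $o$ by a move (M1). Then, for a period of length $k$, no leader selects $e_2$ and $v$ does not select $e_1$, and $v$ makes no revision during the first $t_1$ time units. These conditions on the period have probability at least $e^{-t_1-1-o(1)}$.

During the period the leaders keep cooperating. By (a) and \eqref{eq:m}, after its first $t_1$ time units $v$ has a positive payoff of order $k$, whichever strategy it plays. So $v$ keeps its strategy throughout the reset. The imitators follow $v$, and by (F2) they all adopt its strategy within a further time $2k/N$. Consequently, a reset that starts with $s_v=0$ ends in the trap.

From an arbitrary state, perform a reset. If $s_v=0$, we are done. Otherwise, by (b), each $e_j$ has a fraction $1-o(1)$ of cooperating neighbors, and this remains true as long as $v$ cooperates. Continue with three steps.
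\begin{enumerate}[1.]
\item Let $e_2$ copy a defecting seed. Since $g_0(1)>0$, it has a positive payoff of order $N^2k$. Let each leader copy $e_2$.
\item Hold $v$ and the leaders for time $t_1$. By (a), we then have $\Pi_v\le k(g_1(2/m)+o(1))$.
\item Let $e_1$ copy a defecting seed. It now earns $k(g_0(1)-o(1))$, which exceeds $\Pi_v$ by \eqref{eq:m}. Let $v$ copy $e_1$.
\end{enumerate}
A second reset now ends in the trap. The whole attempt lasts $O(k)$ and has probability $N^{-O(1)}$.
\end{proof}

\subsection{Measuring the incentive and computing with it}

One construction serves both as a sensor for $\theta$ and as a logic gate. For $y\in(\max_{\mathcal K}f/b,\,1)$, define the positive continuous function
\begin{equation}
\psi_y(\theta)=\frac{g_0(y)}{g_1(\bar y)}=\frac{by-f}{b\bar y+r-c}.
\end{equation}

\begin{lemma}\label{lem:gate}
Let $\chi_1$ and $\chi_2$ be realizable on $\mathcal K'$, and let $\kappa>0$ satisfy $\inf_{\mathcal K'}|\kappa\psi_y-1|>0$. Then
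\begin{equation}\label{eq:gate}
\chi=\chi_1\big(1-\chi_2\mathbf 1\{\kappa\psi_y>1\}\big)
\end{equation}
is realizable on $\mathcal K'$.
\end{lemma}
\begin{proof}
Given $\eta$, $M$ and $H$, put $k=N^{10}H$ and fix an integer $\Lambda>4/\eta$. Take $M$ outputs padded to degree $k$, and join each of them to all of $\Lambda N$ new agents, called \emph{emitters}. Give each emitter $\lceil y\kappa k\rceil$ private neighbors, called its \emph{feeders}. Attach three disjoint modules of tolerance $N^2k$ and small accuracy $\eta'$:
\begin{itemize}
\item a module for $\chi_1$ with $N$ outputs, each joined to all $M$ new outputs;
\item a module for $\chi_2$ with $N$ outputs, each joined to all feeders;
\item a module for $0$ with $\lceil(1-y)\kappa k\rceil$ outputs, each joined to all emitters.
\end{itemize}
The tolerances are respected for large $N$, and emitters have degree $\kappa k(1+o(1))$. All assertions below hold eventually on $\mathcal K'$.

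\emph{Feeders.} They follow the outputs of the second module. By Lemma~\ref{lem:track}, all but a fraction $2\eta'$ of the feeders of each emitter play $\chi_2$. So the fraction of cooperating neighbors of each emitter is within $3\eta'$ of $y\chi_2$.

\emph{Emitters.} They follow the outputs of the third module, so they switch to $0$ at rate at least $(1-y)/2$. They switch to $1$ at rate at most $3\eta'$. For $\chi_2=0$, this holds because at most that fraction of their neighbors cooperate. For $\chi_2=1$, a defecting emitter has a positive payoff of order $k$ and ignores its feeders, while its other cooperating neighbors form a fraction at most $\eta'+o(1)$. By Lemma~\ref{lem:track}, at most a fraction $\eta''=7\eta'/(1-y)$ of the emitters cooperate.

\emph{Outputs.} They follow the outputs of the first module and ignore their ports and outside neighbors. A cooperating output earns $k(g_1(\bar y)+o(1))$, and a defecting emitter earns $\kappa k(g_0(y\chi_2)+O(\eta'))$. We measure rates in units of $N/k$ and omit factors $1+o(1)$.

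Suppose that $\chi_2=1$ and $\kappa\psi_y>1$. For small $\eta'$, cooperating outputs follow defecting emitters. An output switches to $0$ at rate at least $\Lambda(1-\eta'')$ and to $1$ at rate at most $1+\Lambda\eta''$. By Lemma~\ref{lem:track}, at most a fraction $1/\Lambda+\eta''+o(1)$ of the outputs cooperate.

In every other case, cooperating outputs ignore defecting emitters when $\eta'$ is small. For $\chi_2=0$ this uses $g_0(0)\le0$. An output then switches to $\chi_1$ at rate at least $1-\eta'$ and away from $\chi_1$ at rate at most $\eta'+\Lambda\eta''$. So at most a fraction $\eta'+\Lambda\eta''+o(1)$ of the outputs differ from $\chi_1$.

Both bounds are below $\eta$ for small $\eta'$. The outputs have payoff at least $NH$ by Lemma~\ref{lem:pad}.
\end{proof}

With $\chi_1=\chi_2=1$, formula \eqref{eq:gate} is the test $\mathbf 1\{\psi_y<1/\kappa\}$. With $\kappa$ so large that $\kappa\psi_y\ge2$ on $\mathcal K$, it is the operation $\chi_1(1-\chi_2)$, which together with the constant $1$ generates negation and conjunction. Hence \emph{every Boolean function of finitely many threshold tests on the functions $\psi_y$ is realizable on any set where these functions stay a positive distance from their thresholds.}

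\subsection{Proof of Theorem~\ref{thm2}}

\emph{Step 1: approximating $\varphi$.} Fix distinct $y',y''\in(\max_{\mathcal K}f/b,1)$, and let $\Psi=(\psi_{y'},\psi_{y''})$. The difference of the two coordinates determines $r$, and then either coordinate determines $f$. So $\Psi$ is a homeomorphism from $\mathcal K$ onto its image. Fix an integer $L\ge10/\varepsilon$. Choose $\rho>0$ such that $\varphi$ varies by at most $1/L$ on the preimage under $\Psi$ of any square of side $\rho$.

For $\ell=1,\dots,L$, consider the square grid whose lines lie at $\rho(\mathbb Z+\ell/L)$ in both coordinates. Let $\mathcal K_\ell$ consist of those $\theta\in\mathcal K$ for which $\Psi(\theta)$ is at distance at least $\rho/(3L)$ from all lines of this grid. Each coordinate can be closer than this to only one of the $L$ grids. So every $\theta$ belongs to all but at most two of the sets $\mathcal K_\ell$.

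For each cell of grid $\ell$ that meets $\Psi(\mathcal K_\ell)$, choose a point $\theta'$ in its preimage. On the part of $\mathcal K_\ell$ mapped into this cell, set $\chi_\ell=\mathbf 1\{\varphi(\theta')\ge\ell/L\}$. By Appendix D, $\chi_\ell$ is realizable on $\mathcal K_\ell$. For $\theta\in\mathcal K_\ell$, we have $\chi_\ell(\theta)=1$ if $\ell\le L\varphi(\theta)-1$, and $\chi_\ell(\theta)=0$ if $\ell>L\varphi(\theta)+1$. Thus, whatever values in $[0,1]$ are given to the at most two undefined terms,
\begin{equation}\label{eq:approx}
\Big|\frac1L\sum_{\ell=1}^L\chi_\ell(\theta)-\varphi(\theta)\Big|\le\frac4L\qquad(\theta\in\mathcal K).
\end{equation}

Take disjoint modules for $\chi_1,\dots,\chi_L$ with $M=N$, $H=N^6$ and $\eta=\varepsilon/4$. To make the graph connected, add one agent joined to all their outputs.

\emph{Step 2: passing the outputs to the population.} Fix a constant $\beta<\min\{1,a_1/a_2\}/2$ with $\beta>0$, and an integer $Q$ to be chosen below. To each module attach a rooted tree of groups of depth $Q$, with the outputs as its root. Every group has $N$ agents. A group at depth $j-1<Q$ has $N$ child groups, each completely joined to it. The $N^2$ agents of these children are padded together to degree $d_j=\beta^jN^6$. Finally, each group at depth $Q$ is completely joined to $\lceil N^{11/2}\rceil$ new agents, called its \emph{audience}. The tolerance $H$ is respected.

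By Lemma~\ref{lem:pad} and the choice of $\beta$, eventually each agent in a non-root group follows its parent group and ignores all its other neighbors. Suppose that at most a fraction $\eta+o(1)$ of the parent group differs from $\chi_\ell$. Then Lemma~\ref{lem:track} applies to a child at depth $j$ with
\[
\lambda=(1-\eta-o(1))\frac N{d_j},\qquad \mu=(\eta+o(1))\frac N{d_j}.
\]
After a further time $N^6$, the child satisfies the same bound $\eta+o(1)$. The argument also applies to each audience, which follows its group. So, eventually on $\mathcal K_\ell$, all but a fraction $\eta+o(1)$ of the audiences of module $\ell$ play $\chi_\ell(\theta)$. The added delay is $O(N^6)$, so the exponent $\gamma$ can be chosen independently of $Q$.

\emph{Step 3: counting.} Each module has the same number $(1+o(1))N^{Q+11/2}$ of audience members. The trees and their padding contain $O(N^{Q+5})$ agents, and the modules have a polynomial size independent of $Q$. Choose $Q$ so large that the audiences form a fraction $1-o(1)$ of the network and $N^\gamma\le n^\varepsilon$. By \eqref{eq:approx}, outside a negligible event,
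\[
|x(t)-\varphi(\theta(t))|\le\frac4L+\frac\varepsilon4+o(1)\le\varepsilon
\]
at all $t\in[n^\varepsilon,T_N]$ for which $\theta$ is constant on $[t-n^\varepsilon,t]$.

Take $\alpha=1/(5Q+30)$. For large $N$ we have $n^\alpha\le N^{1/5}$, so $\exp(n^\alpha)\le T_N$ and the discarded events have total probability at most $\exp(-n^\alpha)$. Connectors have degree $m+1>d$, and all other agents have degree at least $N$. This proves \eqref{eq:main}.

If $\mathcal K$ is of type A and $\varphi\equiv0$, replace Step 1 by a single module from Lemma~\ref{lem:zero}. Neither that lemma nor Steps 2 and 3 then use constancy of $\theta$, which proves the last assertion. \hfill$\blacksquare$

\end{document}
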